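\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\begin{document}
\title{The Exact Gain from Lossy Equal-Toll Splitting\\ of an M/G/1 Queue\\ with a Common Reward and Waiting Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Gain from Lossy Equal-Toll Splitting}
\institute{}
\maketitle

\begin{abstract}
Shen proved that splitting a server into observable queues with equal tolls cannot raise revenue when all jobs have one size, and conjectured the same for variable sizes. We show that this fails when customers know their sizes and see the workloads, even with Poisson arrivals and a common reward and waiting cost. In this setting we find exactly how much of the theorem survives. Suppose that splitting retains a fraction $\eta\le 1$ of the service rate. For every $\eta$ we determine the supremum of the revenue gain over all size distributions and all numbers of servers. Equal-toll splitting can be profitable if and only if $\eta>2-\sqrt2$, so it can pay even when it wastes $41\%$ of the resource. Without waste, the sharp factor is $1+1/e$.
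\end{abstract}

\section{Introduction}
A supplier can run its machines as one fast server or as several slow ones. Splitting usually has an overhead, so the rates of the slow servers may add up to only a fraction $\eta$ of the original rate. If every server charges the same toll, splitting seems to offer nothing in return. But a slow server discourages large jobs, which pay no more than small ones and use more of the resource. We ask how much this effect can be worth, and how large an overhead it can cover.

We use Naor's model of a tolled observable queue \cite{naor}, in the multi-server form of Shen \cite{shen}. The unsplit server has rate $1$. After splitting there are $m$ first-come first-served servers with rates $\mu_1,\dots,\mu_m$ and a common toll $\theta\ge0$. A customer receives a reward $R>0$ for being served and pays $c>0$ per unit of time in the system. She knows her job size $s$ and sees the unfinished work $W_j$ at each server. Her utility at server $j$ is
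\[
R-\theta-c\,(W_j+s)/\mu_j .
\]
She joins a server of largest utility if that utility is nonnegative, and otherwise balks. Ties between servers follow any fixed rule. Thus, as in Section~2 of \cite{shen}, each customer knows how long she would spend at each server.

Shen showed that such a split never earns more than the single server if all sizes are equal. He conjectured that equal sizes are unnecessary, and asked where the boundary of profitable splitting lies. For Poisson arrivals with common $R$ and $c$, we answer with an explicit function $\Gamma(\eta)$, the supremum of the revenue ratio. It exceeds $1$ exactly when $\eta>2-\sqrt2$. Equivalently, a single server matches every equal-toll split, for every size distribution, if it is $1+1/\sqrt2$ times as fast as the split servers together, and no smaller factor suffices. The examples use two job sizes and allow the single server to optimize its toll. We also show that the ratio is unbounded for every $\eta$ if we drop either Poisson arrivals or the common $(R,c)$.

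The closest earlier result is Shen's theorem. Gu\'erin \cite{guerin} proves a related statement about the latency of unit jobs in split token buckets. Smith and Whitt \cite{sw} observed that pooling can hurt when service times differ, and Cao et al.\ \cite{cao} study optimal partitions of a multi-type queue. Sunar, Tu and Ziya \cite{stz} show that pooling observable queues can reduce social welfare. Our single server is the queue with bounded sojourn time, or complete rejection, studied in \cite{gs,pa}. Comparing systems of different speeds follows the resource augmentation idea of Kalyanasundaram and Pruhs \cite{kp}, and our potential functions are the relative value functions of average-reward control \cite{puterman}. The main new ingredient is the extremal inequality in Lemma~\ref{lem:main}.

\section{Splitting strategy for M/G/1 queue(s)}
Customers arrive in a Poisson process with independent, identically distributed sizes, and all have the same $R$ and $c$. We call these \textbf{homogeneous Poisson arrivals}. They are described by a finite measure $\Lambda$ on $(0,\infty)$, where $\Lambda(B)$ is the arrival rate of sizes in $B$. No moment condition is imposed.

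All systems start empty. If $N(t)$ customers have joined by time $t$, the \emph{throughput} is $\limsup_{t\to\infty}\E N(t)/t$, and the revenue is $\theta$ times the throughput. A toll $\theta<R$ acts only through the \emph{patience} $d=(R-\theta)/c$: a customer joins exactly when some server can finish her job within time $d$.

\begin{definition}[efficiency]
An equal-toll splitting strategy has efficiency $\eta$ if $\sum_j\mu_j=\eta$. The linear splitting of \cite{shen} is the case $\eta=1$.
\end{definition}

\begin{definition}[OPTn]
As in \cite{shen}, $\mathrm{OPTn}$ is the supremum, over all tolls, of the revenue of the single server of rate $1$.
\end{definition}

\begin{definition}[gain function]
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. For $0<\eta\le1$ put
\begin{gather}
\omega_\eta(t)=\sum_{k\ge0}\eta^k\Pr[U_1+\dots+U_k\le t],\qquad I(y)=\int_0^y\omega_\eta(t)\,dt,\notag\\
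\Gamma(\eta)=\sup_{y\ge0}\ \eta\Big(1+\frac{y}{1+\eta I(y)}\Big).\label{eq:gamma}
\end{gather}
\end{definition}

For $\eta<1$, the function $(1-\eta)\omega_\eta$ is the classical waiting-time distribution of the M/D/1 queue with load $\eta$. We need only the following facts, which follow from the series. The function $\omega_\eta$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is continuous, increases from $1$ to $1/(1-\eta)$ (to $\infty$ if $\eta=1$), and satisfies
\begin{equation}\label{eq:omega}
\omega_\eta(t)=1+\eta\int_{t-1}^t\omega_\eta(x)\,dx .
\end{equation}
Hence the expression in \eqref{eq:gamma} equals $\eta$ at $y=0$ and tends to $1$ as $y\to\infty$. So $\Gamma(\eta)\ge1$, and if $\Gamma(\eta)>1$ the supremum is attained at some $y>0$.

\begin{theorem}\label{thm:main}
Let $0<\eta\le1$.
\begin{itemize}
\item[(a)] Under homogeneous Poisson arrivals, an equal-toll splitting strategy of efficiency $\eta$ earns at most $\Gamma(\eta)$ times the revenue of the single server with the same toll. In particular, it earns at most $\Gamma(\eta)\cdot\mathrm{OPTn}$.
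\item[(b)] For every $\gamma<\Gamma(\eta)$ there are homogeneous Poisson arrivals with at most two job sizes, and an equal-toll splitting strategy of efficiency $\eta$ with identical servers, whose revenue exceeds $\gamma\cdot\mathrm{OPTn}$.
\item[(c)] $\Gamma(\eta)=1$ if $\eta\le2-\sqrt2$, and $\Gamma(\eta)>1$ otherwise. Also $\Gamma(1)=1+1/e$.
\end{itemize}
\end{theorem}

Numerically, $\Gamma(0.7)\approx1.08$, $\Gamma(0.8)\approx1.17$ and $\Gamma(0.9)\approx1.27$. We prove the theorem through four lemmas, after setting up the potential functions that they share.

\subsubsection{Potential functions.}
Consider a server of rate $1$ whose unfinished work $W_t$ never exceeds $d$, and call $G_t=d-W_t$ its \emph{room}. The room grows at unit speed until it reaches $d$, and drops by $s$ when a job of size $s$ is admitted. Suppose that the set $B_t\subseteq(0,G_{t-}]$ of sizes that would be admitted at time $t$ depends only on the past. Let $P(g)=\int_0^g p(x)\,dx$ with $p$ bounded on $[0,d]$. The compensation formula for Poisson arrivals gives
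\begin{multline}\label{eq:drift}
\E\big[N(t)+P(G_t)\big]-P(d)=\E\int_0^t\Big[p(G_u)\,\mathbb I[G_u<d]\\
+\int_{B_u}\big(1-P(G_u)+P(G_u-s)\big)\Lambda(ds)\Big]du .
\end{multline}
We call the term in square brackets on the right the \emph{drift} of $P$. Since $P$ is bounded on $[0,d]$, a uniform upper or lower bound on the drift is also a bound on the throughput. For the single server with patience $d$ we have $B_t=(0,G_{t-}]$, so the inner integral at room $g$ is
\[
\A_\Lambda P(g)=\int_{(0,g]}\big(1-P(g)+P(g-s)\big)\Lambda(ds).
\]

For $\tau>0$, the \emph{potential of $(\Lambda,\tau)$} is the function $V(g)=\int_0^g v(x)\,dx$ with $v+\A_\Lambda V=\tau$ on $[0,\infty)$. Written out, this equation is
\begin{equation}\label{eq:volterra}
v(g)=\tau-\Lambda((0,g])+\int_0^g v(x)\,\Lambda((g-x,g])\,dx .
\end{equation}
It is a linear Volterra equation with a bounded nonnegative kernel. It has a unique locally bounded solution, which is right-continuous. By iteration, a bounded function satisfying \eqref{eq:volterra} with ``$\le$'' on $[0,b)$ lies below this solution there.

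Write $\delta_s$ for the unit mass at $s$, and $V_0$ for the potential of $(\eta\delta_1,\tau)$. Its equation is $v_0=\tau$ on $[0,1)$ and
\begin{equation}\label{eq:v0eq}
v_0(g)=\tau-\eta+\eta\int_{g-1}^g v_0(x)\,dx\qquad(g\ge1).
\end{equation}
By \eqref{eq:omega}, the solution is
\begin{equation}\label{eq:v0}
v_0(g)=\tau-\eta(1-\tau)\,\omega_\eta(g-1).
\end{equation}
Integrating, we get for $y\ge0$
\begin{equation}\label{eq:V0}
V_0(1+y)-1=\big(1+\eta I(y)\big)\Big[\tau\Big(1+\frac{y}{1+\eta I(y)}\Big)-1\Big].
\end{equation}

By \eqref{eq:V0}, $V_0$ cannot reach the value $1$ if the arrival rate $\eta$ exceeds $\Gamma(\eta)\tau$. The main lemma says that no other size distribution with load at most $\eta$ lets an increasing potential do so.

\begin{lemma}\label{lem:main}
Let $0<\eta\le1$ and $\tau>0$. Let $\Lambda_0$ be a measure on $(0,\infty)$ of finite mass $\lambda$ with $\int s\,\Lambda_0(ds)\le\eta$. Suppose that $V(g)=\int_0^g v(x)\,dx$, where $v$ is bounded, and that for some $b>0$
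\[
V(b)=1,\qquad v\ge0\ \text{ and }\ v+\A_{\Lambda_0}V\le\tau\ \text{ on }[0,b).
\]
Then $\lambda\le\Gamma(\eta)\,\tau$.
\end{lemma}

\begin{proof}
Suppose that $\lambda>\Gamma(\eta)\tau$. Multiply all sizes and the variable $g$ by $\lambda/\eta$, and divide all rates, including $\tau$, by the same number. This preserves the hypotheses, so we may assume $\lambda=\eta$ and $\tau<\eta/\Gamma(\eta)$.

Next replace $\tau$ by $\max\{\tau,\eta/(1+\eta)\}$, which also preserves the hypotheses. The bracket in \eqref{eq:V0} is negative for both candidate values: for the first by \eqref{eq:gamma}, and for the second because $I(y)\ge y$. So we now have
\[
\alpha:=\eta-\tau>0,\qquad v_0(1)\ge0,\qquad V_0(g)<1\ \text{ for all }g\ge0 .
\]

Put $f(u)=\Lambda_0((u,\infty))$ and $F(g)=\int_0^g f(u)\,du$. Then $f$ is nonincreasing, $f\le\eta$ and $F\le\eta$. For a function $P$ define
\[
TP(g)=-\alpha g+F(g)-\tfrac12F(g)^2+\int_0^g f(u)\big(\alpha u+P(g-u)\big)\,du .
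\]
We reach a contradiction in three steps.

\medskip\noindent
\emph{Step 1. We may assume that $V\le TV$ on $[0,b]$.}

The derivative of the potential of $(\Lambda_0,\tau)$ is at least $v\ge0$ on $[0,b)$. So this potential is nondecreasing there and reaches $1$ no later than $b$. Replace $V$ by it, and $b$ by the first point where it equals $1$. Equation \eqref{eq:volterra} now reads
\begin{equation}\label{eq:tail}
v(g)=f(g)-\alpha+\int_0^g v(x)\big(f(g-x)-f(g)\big)\,dx .
\end{equation}
For $g\le b$ the integral is nonnegative. Hence $V(u)\ge F(u)-\alpha u$ for $u\le b$. Integrating \eqref{eq:tail} gives
\[
V(g)=F(g)-\alpha g+\int_0^g f(u)V(g-u)\,du-\int_0^g f(u)V(u)\,du .
\]
Insert the lower bound on $V(u)$ in the last integral and use $\int_0^g fF=F(g)^2/2$. The result is $V(g)\le TV(g)$.

\medskip\noindent
\emph{Step 2. Let $b_*=\inf\{g\ge1:v_0(g)\le0\}\in[1,\infty]$ and $Z(g)=V_0(\min\{g,b_*\})$. Then $TZ(g)\le Z(g)$ for all $g\ge1$.}

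By \eqref{eq:v0}, $v_0$ is nonincreasing, and it is continuous on $[1,\infty)$. So $Z$ is nonnegative and concave on $[0,\infty)$. Since $v_0(1)\ge0$, we have $v_0(b_*)=0$ if $b_*$ is finite. Fix $g\ge1$ and put $h=\min\{g,b_*\}$. Then
\begin{equation}\label{eq:h}
h\ge1,\qquad v_0(h)\ge0,\qquad (g-h)\,v_0(h)=0 .
\end{equation}
Let $U$ be uniform on $(0,1)$. We use two identities:
\begin{align}
\eta\,\E\,v_0(h-U)&=v_0(h)+\alpha,\label{eq:id1}\\
V_0(h)&=-\alpha h+\eta-\tfrac12\eta^2+\eta\,\E\big[\alpha U+V_0(h-U)\big].\label{eq:id2}
\end{align}
The first is \eqref{eq:v0eq}. In the second, both sides equal $\tau$ at $h=1$, and their derivatives in $h$ agree by \eqref{eq:v0eq}.

Since $F(g)\le\eta\le\eta g$, there is a function $\tilde f$ on $[0,g]$ with $f\le\tilde f\le\eta$ and $\int_0^g\tilde f=\eta$. Let $X$ have density $\tilde f/\eta$. The function $x-x^2/2$ increases on $[0,1]$, and $\alpha u+Z(g-u)\ge0$. Therefore
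\begin{equation}\label{eq:TZ}
TZ(g)\le-\alpha g+\eta-\tfrac12\eta^2+\eta\,\E\big[\alpha X+Z(g-X)\big].
\end{equation}
Realize $X$ as $q(U)$, where $q$ is its quantile function. The density of $X$ is at most $1$, so $D=q(U)-U$ is a nonnegative, nondecreasing function of $U$. By concavity of $Z$,
\[
Z(g-X)\le V_0(h-U)+v_0(h-U)\,(g-h-D).
\]
Substituting this in \eqref{eq:TZ} and applying \eqref{eq:id1} and \eqref{eq:id2}, we obtain
\[
TZ(g)\le V_0(h)+(g-h)\,v_0(h)-\eta\,\E\big[D\,\big(v_0(h-U)-\alpha\big)\big].
\]
The first term is $Z(g)$, and the second vanishes by \eqref{eq:h}. Both $D$ and $v_0(h-U)$ are nondecreasing in $U$. So Chebyshev's integral inequality and \eqref{eq:id1} give
\[
\E\big[D\,\big(v_0(h-U)-\alpha\big)\big]\ge\E D\cdot\Big(\frac{v_0(h)+\alpha}{\eta}-\alpha\Big)\ge0,
\]
where we used $v_0(h)\ge0$ and $\eta\le1$. This proves Step 2.

\medskip\noindent
\emph{Step 3. $V\le Z$ on $[0,b]$.}

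On $[0,b]$ we have $0\le V\le1$, so $\A_{\Lambda_0}V\ge0$ and $v\le\tau$. Hence $V(g)\le\tau g=Z(g)$ for $g\le\min\{1,b\}$. For $1\le g\le b$, Steps 1 and 2 give
\[
V(g)-Z(g)\le\int_0^g f(u)\,(V-Z)(g-u)\,du\le\eta\int_0^g(V-Z)^+(x)\,dx .
\]
Gr\"onwall's inequality yields $(V-Z)^+=0$ on $[0,b]$. Thus $1=V(b)\le Z(b)<1$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
Fix $\Lambda$, a patience $d>0$ and $0<\eta\le1$. The throughput of a split system of efficiency $\eta$ is at most $\Gamma(\eta)$ times that of the single server.
\end{lemma}

\begin{proof}
Let $\tau$ be any number larger than the throughput of the single server. It suffices to bound the throughput of the split system by $\Gamma(\eta)\tau$.

Let $V$ be the potential of $(\Lambda,\tau)$. Let $b$ be the first point of $[0,d]$ at which $v(b)\le0$ or $V(b)=1$, if there is such a point. The first one exists by right-continuity. Then $v>0$ on $[0,b)$ and $0\le V\le1$ on $[0,b]$. There are three cases.

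\begin{itemize}
\item[(i)] \emph{$v(b)\le0$.} Apply \eqref{eq:drift} to the single server with $P(g)=V(\min\{g,b\})$. At a room $g<b$ the drift is $\tau$. At a room $g\in[b,d]$ it is
\[
\int_{(0,g]}\big(1-V(b)+P(g-s)\big)\Lambda(ds)\ \ge\ \A_\Lambda V(b)=\tau-v(b)\ \ge\ \tau,
\]
because the integrand is nonnegative and $P$ is nondecreasing. So the single server has throughput at least $\tau$, and this case cannot occur.

\item[(ii)] \emph{There is no such $b$.} Then $v>0$ and $0\le V<1$ on $[0,d]$. Feed an auxiliary server of rate $1$ with exactly the jobs that join the split system. Its unfinished work has the same jumps as $\sum_jW_j$, and falls at least as fast whenever it is positive. It is therefore at most $\sum_jW_j\le\sum_j\mu_jd\le d$. (This workload comparison is the one used in \cite{guerin,shen}.) So \eqref{eq:drift} applies to the auxiliary server. As $v$ and the inner integrand are nonnegative, the drift of $V$ is at most $v+\A_\Lambda V=\tau$. The split system thus has throughput at most $\tau\le\Gamma(\eta)\tau$.

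\item[(iii)] \emph{$V(b)=1$.} Fix $t>0$. Let $\Lambda_0(B)$ be the expected number of jobs with size in $B$ that join the split system by time $t$, divided by $t+d$. Then $\Lambda_0\le\Lambda$. All these jobs finish by time $t+d$, so $\int s\,\Lambda_0(ds)\le\eta$. On $[0,b)$ the integrand of $\A_\Lambda V$ is nonnegative, so $v+\A_{\Lambda_0}V\le\tau$ there. Lemma~\ref{lem:main} gives $\E N(t)/(t+d)\le\Gamma(\eta)\tau$ for the split system. Let $t\to\infty$. \qed
\end{itemize}
\end{proof}

\subsubsection{The matching example.}
We take unit jobs at rate $\eta$, together with a heavy stream of larger jobs. The larger size is chosen so that the single server gains essentially nothing by pricing those jobs out.

\begin{lemma}\label{lem:pooled}
Suppose that $\Gamma(\eta)>1$. Let $y>0$ attain the supremum in \eqref{eq:gamma}, and put $b=1+y$. Let $\Lambda=\eta\delta_1+K\delta_b$ with $K>0$. For every patience $d$, the single server has throughput at most $\eta/\Gamma(\eta)+1/K$.
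\end{lemma}

\begin{proof}
Take $\tau=\eta/\Gamma(\eta)<1$. By \eqref{eq:V0}, $V_0\le1$ on $[1,\infty)$ and $V_0(b)=1$. Hence $v_0(b)=0$. Since $v_0$ is nonincreasing, $0\le v_0\le\tau$ on $[0,b]$. Define
\[
P(kb+r)=k+V_0(r)\qquad(k=0,1,2,\dots,\quad 0\le r<b).
\]
Then $P$ is continuous, and its right derivative lies in $[0,\tau]$. Also $P(g)-P(g-b)=1$ for $g\ge b$, so the large jobs contribute nothing to the drift.

At a room $g<b$ the drift is $v_0(g)\,\mathbb I[g<d]+\tau-v_0(g)\le\tau$. At a room $g\ge b$ it is at most $\tau+\eta\le\tau+1$. While the room is at least $b$, every large job joins, and at most $(t+d)/b$ of them can join by time $t$. So the expected time in $[0,t]$ with room at least $b$ is at most $(t+d)/K$. Now apply \eqref{eq:drift}. \qed
\end{proof}

\begin{lemma}\label{lem:split}
Let $1<\beta<b$, $K\ge0$ and $\Lambda=\eta\delta_1+K\delta_b$. With $m$ servers of rate $\eta/m$ and patience $d=\beta m/\eta$, the throughput is at least
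\[
\eta\,\frac{\omega_1(z)}{1+\omega_1(z)},\qquad\text{where } z=m(\beta-1).
\]
\end{lemma}

\begin{proof}
A large job needs time $bm/\eta>d$ even at an empty server, so it never joins. A unit job needs time $\ell=m/\eta$. It joins the least loaded server exactly when its wait before service is at most $w=d-\ell=z/\eta$.

We compare this system with one reference server of rate $\eta$, which receives only the unit jobs and admits those that would wait at most $w$. Let $a_k$ and $\sigma_k$ be the arrival time and the start of service of the $k$th admitted job in the split system. Define $a'_k$ and $\sigma'_k$ likewise for the reference server, and set all four to $-\infty$ for $k\le0$. Since service times are equal,
\[
\sigma_k=\max\{a_k,\ \sigma_{k-m}+\ell\},\qquad \sigma'_k\ge\sigma'_{k-m}+\ell .
\]
Moreover, $a_k$ is the first arrival time $t>a_{k-1}$ of a unit job with $\sigma_{k-m}+\ell\le t+w$.

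We show by induction that $a_k\le a'_k$ and $\sigma_k\le\sigma'_k$. If this holds for all smaller indices, then $a'_k>a_{k-1}$ and
\[
\sigma_{k-m}+\ell\le\sigma'_{k-m}+\ell\le\sigma'_k\le a'_k+w .
\]
Hence $a_k\le a'_k$, and then $\sigma_k\le\sigma'_k$. So the split system has at least the throughput of the reference server.

Measure time in units of $1/\eta$. The reference server becomes a single server of rate $1$ with arrival measure $\delta_1$ and patience $1+z$. Take the potential of $(\delta_1,\tau)$ with $\tau=\omega_1(z)/(1+\omega_1(z))$. By \eqref{eq:v0} with $\eta=1$, its derivative vanishes at $1+z$. Its drift is therefore $\tau$ at every room, and the throughput is $\tau$. In the original time unit this is $\eta\tau$. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:main}]
(a) Multiply the inequality of Lemma~\ref{lem:upper} by the common toll.

(b) If $\Gamma(\eta)>1$, take the arrivals of Lemma~\ref{lem:pooled} and the servers of Lemma~\ref{lem:split}, with any fixed $\beta\in(1,b)$. Let $c=1$ and $R>d$, and let the split servers charge $R-d$. A toll that attracts any customer is less than $R$, so $\mathrm{OPTn}\le R\,(\eta/\Gamma(\eta)+1/K)$. The ratio of the split revenue to $\mathrm{OPTn}$ is therefore at least
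\begin{equation}\label{eq:ratio}
\Big(1-\frac dR\Big)\cdot\frac{\omega_1(m(\beta-1))}{1+\omega_1(m(\beta-1))}\cdot\frac{\eta}{\eta/\Gamma(\eta)+1/K}.
\end{equation}
This tends to $\Gamma(\eta)$ when $R,K\to\infty$ and then $m\to\infty$. If $\Gamma(\eta)=1$, use Lemma~\ref{lem:split} with $K=0$ and the bound $\mathrm{OPTn}\le R\eta$ in the same way.

(c) Let $\eta<1$ and put $J(y)=y-(1-\eta)I(y)$. The expression in \eqref{eq:gamma} exceeds $1$ exactly when $\eta J(y)>1-\eta$. Integrating \eqref{eq:omega} gives $I(y)=y+\eta\int_0^1I(y-u)\,du$, so
\[
J(y)=\eta\int_0^1\big(I(y)-I(y-u)\big)\,du .
\]
Since $\omega_\eta$ increases to $1/(1-\eta)$, the function $J$ increases to $\eta/(2(1-\eta))$. Hence $\Gamma(\eta)>1$ if and only if $\eta^2>2(1-\eta)^2$, that is, $\eta>2-\sqrt2$.

For $\eta=1$, equation \eqref{eq:omega} gives $\omega_1(t)=e^t$ on $[0,1]$. The convex function $1+I(y)$ therefore has the tangent $ey$ at $y=1$. So $y/(1+I(y))\le1/e$, with equality at $y=1$. \qed
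\end{proof}

Approaching $\Gamma(\eta)$ in this construction takes many servers. Two are enough to refute Shen's conjecture in our model.

\begin{corollary}
There are homogeneous Poisson arrivals with job sizes $1$ and $2$ for which two equal-toll servers of rate $1/2$ earn more than $1.12\cdot\mathrm{OPTn}$.
\end{corollary}

\begin{proof}
For $\eta=1$ we can take $b=2$. By \eqref{eq:omega}, $\omega_1(t)=e^t-(t-1)e^{t-1}$ on $[1,2]$. In \eqref{eq:ratio} put $m=2$, and let $\beta\uparrow2$ and $R,K\to\infty$. The limit is
\[
\frac{e^2-e}{e^2-e+1}\Big(1+\frac1e\Big)=\frac{e^2-1}{e^2-e+1}>1.126 .
\]
\qed
\end{proof}

Finally, neither assumption in ``homogeneous Poisson arrivals'' can be dropped from Theorem~\ref{thm:main}(a), however wasteful the splitting is.

\begin{proposition}
Fix $0<\eta\le1$. The ratio of the revenue of an equal-toll splitting strategy of efficiency $\eta$ to $\mathrm{OPTn}$ is unbounded in each of these settings:
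\begin{itemize}
\item[(i)] common $R$ and $c$, with arbitrary arrival sequences;
\item[(ii)] Poisson arrivals of two classes, each with its own size, reward and waiting cost.
\end{itemize}
\end{proposition}

\begin{proof}
Let $L\ge24/\eta$ be an integer.

(i) Put $d=L(L-\frac12)/\eta$, $c=1$ and $R=2d$. Every $2d$ time units a batch arrives, consisting of $\lceil2d/L\rceil$ jobs of size $L$ followed by $L(L-1)$ unit jobs. At any toll, every server is empty when a batch arrives. With $L$ servers of rate $\eta/L$ and toll $d$, each server can hold work $L-\frac12$. So exactly the unit jobs join, and they pay $dL(L-1)$ per batch. The single server admits at most $2d/L\le2L/\eta$ large jobs, after which its room is less than $L$. It thus admits at most $3L/\eta$ jobs per batch, at a toll of at most $2d$. The ratio is at least $\eta(L-1)/6$.

(ii) Both classes arrive at rate $1$. Class A has size $1$, reward $1$ and waiting cost $\eta/8$. Class B has size $L$, reward $5$ and waiting cost $3/L$. Take two servers of rate $\eta/2$ with toll $1/2$. Class B has patience $3L/2$ and never joins, while class A joins whenever a server is empty. The revenue is positive and independent of $L$.

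The single server admits class B at rate at most $1/L$. With a toll above $1$, only class B can join, and the revenue is at most $5/L$. With a toll of at most $1$, class B joins whenever the unfinished work is at most $L/3$, and class A joins only if it is at most $8/\eta\le L/3$. The two Poisson rates are equal, so class A is admitted at no higher a rate than class B. The revenue is then at most $2/L$. Hence $\mathrm{OPTn}\le5/L$.

In both cases let $L\to\infty$. \qed
\end{proof}

\section{Conclusion and Future work}
For Poisson customers who share a reward and a waiting cost, know their sizes and see the workloads, the sharp bound on the gain from equal-toll splitting with efficiency $\eta\le1$ is $\Gamma(\eta)$. Shen's conclusion extends to every size distribution exactly when $\eta\le2-\sqrt2$. The examples also explain the gain. A single server can exclude large jobs only through a toll that keeps its whole queue short, and it then loses small jobs to random congestion. Slow servers exclude the large jobs while together holding a long queue of small ones.

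Our bound is a supremum over the number of servers, and the exact gain for a fixed $m$ remains open. For $m=2$ and $\eta=1$, our results place it between $(e^2-1)/(e^2-e+1)$ and $1+1/e$. We also do not know whether the threshold $2-\sqrt2$ changes when the split servers may charge different tolls.

\end{document}
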